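# Born-Again Trees in Fixed Dimension: Under SETH, Leaves Are Harder to Minimize than Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A born-again tree is a smallest decision tree that agrees with a given tree ensemble on every input. For an ensemble of size $s$ on a fixed number $p\ge2$ of features, the dynamic programs of Vidal, Pacheco and Schiffer minimize depth in $O(s^{2p}\log s)$ time and the number of leaves in $O(s^{2p+1})$ time. We study how far these exponents can be lowered. For leaves, no algorithm achieves an exponent below $2p$ under the Strong Exponential Time Hypothesis (SETH), and no combinatorial algorithm achieves one below $2p+1$ under the combinatorial clique hypothesis. Both bounds hold for every fixed $p\ge2$, already for equally weighted stumps with a number of classes that depends only on $p$. Both extend to minimizing leaves among trees of minimum depth. In contrast, we minimize depth alone in $O(s^{2p-1}\log^2s)$ time. We also minimize leaves in $O(s^{2p+0.9995})$ time through fast min-plus products, so the restriction to combinatorial algorithms is necessary.

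## 1. Introduction

A tree ensemble can be rewritten as one decision tree without changing any prediction. Vidal et al. (2020) proposed to search for the smallest such tree. They proved that this is NP-hard and solved it by dynamic programming (DP) over all axis-parallel regions. They measure size by depth (D), by the number of leaves (L), or by depth first and leaves second (DL).

In their experiments, D is much faster to optimize than the other two objectives. They attribute this to a binary search over splits that is valid only for D. Their explanation concerns one algorithm, and leaves open whether a better one could treat all three objectives equally fast. NP-hardness cannot decide this, since it holds for all three. We therefore fix the number of features, which makes each objective polynomial, and compare exponents.

**Problem 1 (Born-again tree in fixed dimension).** *Fix $p\ge2$. Given a majority-vote tree ensemble on $\mathbb R^p$ with $s$ nodes in total, find a decision tree that is **faithful**, i.e., agrees with the ensemble everywhere, and is optimal for D, L or DL.*

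Theorem 1 is our main result. Section 2 states the two hypotheses.

**Theorem 1.** *Fix $p\ge2$, $\varepsilon>0$, and objective L or DL.*

*(a) Under SETH, no algorithm computes the number of leaves of an optimal tree in $O(s^{2p-\varepsilon})$ time.*

*(b) Under the combinatorial clique hypothesis, no combinatorial algorithm does so in $O(s^{2p+1-\varepsilon})$ time.*

*Both statements hold for ensembles of equally weighted stumps whose number of classes depends only on $p$. With $n$ in place of $s$, they also hold when the input lists the classes of a grid with at most $n$ cells per axis. In that case two classes suffice for L, and four for DL.*

For example, cutting an $n\times n$ binary image recursively into the fewest monochromatic rectangles requires $n^{4-o(1)}$ time under SETH. Under the clique hypothesis, the $O(n^5)$ DP has the best exponent of any combinatorial algorithm.

Theorem 2 gives the improvements that are possible. Let $\mu>2$ be such that the min-plus product of two $m\times m$ matrices with polynomially bounded integer entries takes $O(m^\mu)$ time. By Alman & Vassilevska Williams (2026), one may take $\mu=2.9995$.

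**Theorem 2.** *For fixed $p\ge2$, Problem 1 can be solved in time $O(s^{2p-1}\log^2s)$ for D, $O(s^{2p+\mu-2})$ for L, and $O(s^{2p+\mu-2}\log s)$ for DL.*

*Table 1. Exponents of $s$, ignoring logarithmic factors.*

| Objective | DP over regions | New algorithm | Lower bound (SETH) | Lower bound (combinatorial, clique hypothesis) |
|---|---|---|---|---|
| D | $2p$ | $2p-1$ | – | – |
| L, DL | $2p+1$ | $2p+\mu-2$ | $2p$ | $2p+1$ |

### 1.1. State of the Art

**Faithful trees.** Minimizing a given decision tree is NP-hard (Zantema & Bodlaender, 2000), and computing the optimal depth for a function given by a circuit is PSPACE-hard (Loff & Milovanov, 2025). Komusiewicz et al. (2023) show that a tree can be exponentially larger than an equivalent ensemble. These results need a growing number of features.

**Few features.** The closest work is that of Kobourov et al. (2022). They find a smallest tree consistent with $m$ samples in $O(pm^{2p+1})$ time, and exclude $f(p)\,m^{o(p/\log p)}$ time under the Exponential Time Hypothesis. This bounds the growth of the exponent, but gives no bound for any particular $p$. They also find trees of constant size in almost linear time, so hard instances must have large optimal trees.

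**Fine-grained reductions.** We borrow three ideas. Listing partial assignments to groups of variables goes back to Williams (2005). Advancing several positions in lockstep through a waiting, a checking and a final phase follows Bringmann's (2014) lower bound for the Fréchet distance. Verifying a clique by three tests, attached to an interval and its two parts, is due to Abboud et al. (2015), who applied it to parsing. Our algorithm for L adapts the recursion of Valiant (1975).

**Summary.** To our knowledge, no matching exponent was known for Problem 1 in any fixed dimension $p\ge2$, and no separation between its objectives. The difficulty is that the problem has no grammar, no split costs and no unlabeled points with which to steer a solution. Every split is permitted and every leaf costs one.

### 1.2. Contributions

First, we construct a two-class pattern in which leaf counts enforce arbitrary constraints on which perpendicular splits may meet. Second, we use these constraints to make a tree select $2p+1$ objects, one for each side of a region and one for its split, and to test them jointly. Third, we realize the pattern with far fewer stumps than it has cells, so that the bounds hold in terms of input size. Fourth, we give faster algorithms for all three objectives. Under SETH, the two theorems show that L and DL are harder than D by a factor $s^{1-o(1)}$.

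## 2. Fundamentals

Constants in $O(\cdot)$ may depend on $p$. Logarithms are binary, and arithmetic operations have unit cost.

**Cells and regions.** The thresholds of an ensemble divide the space into a grid of $n_1\times\dots\times n_p$ cells, each of a single class. Let $n=\max_jn_j$. We identify cell $z$, where $0\le z_j<n_j$, with the unit cube $\prod_j[z_j,z_j+1]$. Cells are *adjacent* if they share a facet. A *region* is a box of cells, and its *sides* are its $2p$ bounding hyperplanes. It is *homogeneous* if all its cells have the same class.

Restricting a faithful tree to one point per cell shows that we may assume all splits to be grid hyperplanes with two nonempty children. We identify each node with its region.

**Hypotheses.** SETH (Impagliazzo & Paturi, 2001) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $V$ variables has no $O(2^{(1-\varepsilon)V})$-time algorithm.

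The combinatorial clique hypothesis (see Abboud et al., 2015) states that for no $h\ge3$ and $\varepsilon>0$ can a combinatorial algorithm detect an $h$-clique among $v$ vertices in $O(v^{h-\varepsilon})$ time. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. Our reduction only writes down an explicit instance and applies to any algorithm.

**Selection.** Both reductions pass through the following problem.

**Problem 2 (Selection).** *We are given nonempty families $U_0,\dots,U_{2p}$ of at most $N$ candidates each, and three tests $i\in\{0,1,2\}$ with $R\ge1$ rounds each. Test $i$ involves every family except $U_i$. For each round $t$, each candidate $u$ involved in test $i$ has a set $A(u,i,t)\subseteq\{1,\dots,q\}$ of permitted symbols. Can we choose one candidate per family so that, in every round of every test, the $2p$ chosen candidates involved permit a common symbol?*

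## 3. Methodology

On a checkerboard, every faithful tree has one leaf per cell, so all orders of splitting tie. We flip some cells, each of which offers a saving of two leaves. A tree will be able to collect all savings exactly when Problem 2 has a solution.

**Rails and chambers.** Let every $n_j$ be a multiple of 8. Hyperplanes at multiples of 8 are *rails*. They divide the grid into *chambers* of side 8, indexed by $a_j=\lfloor z_j/8\rfloor$.

Hyperplanes at positions 2 and 6 modulo 8 are *seams*. They divide each axis into *inner bands* (cell residues 2, 3, 4, 5) and *rail bands* (residues 6, 7, 0, 1).

Every rail has a label, and all boundary rails have the same label. For now, we only need a symmetric and reflexive *compatibility* relation on labels.

**The pattern.** Cell $z$ has class $\sum_jz_j\bmod2$, unless it is *flipped*, in which case it has the other class. Thus adjacent cells share a class if and only if exactly one of them is flipped. Two kinds of gadgets flip cells. Each has a *hull*, a box containing its flipped cells and their neighbors. Cells outside the grid are ignored.

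- A *lock* of type $(j,c)$, with direction $j\in\{1,\dots,p\}$ and $c\in\{1,\dots,6\}$, lies in one chamber. It flips the cells with residue $c$ on axis $j$ and residue 3 or 4 on every other axis. Its hull covers residues $c-1,c,c+1$ on axis $j$ and the inner band on the other axes.
- A *switch* is given by two rails $x_i=X$ and $x_j=Y$, with $i\ne j$, and an inner band on each remaining axis. It flips the cells with $(z_i,z_j)\in\{(X,Y),(X-1,Y-1)\}$ that have residue 3 or 4 in each chosen band. Its hull is the product of the two rail bands and the chosen inner bands.

```
 . a .        . . a .
 a A a        . a A a
 b B b        a A a .
 . b .        . a . .
```
*Figure 1. Hulls of a horizontal lock and a switch for $p=2$. Capitals are flipped, and equal letters share a class. The rails of the switch cross at its center.*

A switch is present exactly when its two rails are incompatible.

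To place the locks, set $Q=6p(p+17)$ and number the types $\kappa=0,\dots,6p-1$. The *window* of type $\kappa$ consists of the $p$ consecutive residues modulo $Q$ starting at $\kappa(p+17)$. Chamber $a$ holds a lock of type $(j,c)$ exactly when $\sum_ia_i\equiv j\pmod p$ and every $a_i$ with $i\ne j$ lies in the window of that type.

Each chamber holds at most one lock. A switch hull lies in rail bands on two axes, whereas a lock hull meets rail bands on at most one. Hence all hulls are disjoint, including those of absent switches.

Let $Z$ be the set of flipped cells. A *bar* is a homogeneous line of three cells whose center is flipped. A tree is *tight* if each leaf is a bar or a single unflipped cell.

**Theorem 3.** *Every faithful tree has at least $\Lambda^*=\prod_jn_j-2|Z|$ leaves, with equality if and only if it is tight.*

A region is *legal* if its sides are rails and any two perpendicular sides are compatible. It is *thick* if it is at least $Q$ chambers wide on every axis, and *thin* if it is at most 17 chambers wide on some axis.

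**Theorem 4.** *(a) In a tight tree, every thick node is legal, is split along a rail, and has two legal children. (b) Every thin legal region has a tight tree of depth at most $(p-1)\lceil\log n\rceil+O(1)$.*

Locks confine the splits of thick regions to rails, and switches prevent incompatible rails from meeting. A thin region contains too few types of locks to be obstructed. It remains to choose the labels.

**Labels.** Let $M=3R+5$. Join three paths of length $M$, the *legs* 0, 1 and 2, at a common endpoint, the *hub*. The *height* of a vertex is its distance from the hub. The far end of leg $i$ is the *tip* $e_i$.

A label is a vertex of this graph, together with a symbol from $\{1,\dots,q\}$ if its height is $3t$ or $3t+1$ for some $1\le t\le R$. Two labels are compatible if their vertices are equal or adjacent and they do not carry two different symbols.

**Words.** A *slot* is a set of labels. For a candidate $u$ involved in test $i$, the word $W_i(u)$ is the following sequence of slots. All its labels lie on leg $i$ and are written by height, with symbols as superscripts.

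1. Begin with $\{0\},\{1\},\{2\}$.
2. For $t=1,\dots,R$, append for each $\sigma=1,\dots,q$ the two slots
$$\{3t-1,\ 3t+2,\ (3t)^\sigma\},\qquad\{3t-1,\ 3t+2,\ (3t+1)^\sigma\},$$
omitting the two labels with symbol $\sigma$ if $\sigma\notin A(u,i,t)$. Close round $t$ with the slot $\{3t+2\}$.
3. End with $\{M-2\},\{M-1\}$.

Let $W_{12}$ be the slotwise union of $W_1$ and $W_2$, and let $\overleftarrow W$ be the reversal of $W$. Each candidate receives a *block* made of two of its words.

*Table 2. Blocks and legs of the families ($2\le j\le p$).*

| Family | Block | Legs |
|---|---|---|
| $U_2$ | $\overleftarrow{W_0}\,W_1$ | 0, 1 |
| $U_0$ | $\overleftarrow{W_1}\,W_2$ | 1, 2 |
| $U_1$ | $\overleftarrow{W_2}\,W_0$ | 2, 0 |
| $U_{2j-1}$ | $\overleftarrow{W_0}\,W_{12}$ | 0, 1, 2 |
| $U_{2j}$ | $\overleftarrow{W_{12}}\,W_0$ | 0, 1, 2 |

**Axes.** To form the *zone* of a family, list its blocks with a *gap* of $Q$ empty slots before, between and after them. Then add the tips of the family's legs to every slot. A *core* consists of $Q$ slots $\{e_1,e_2\}$. The axes read
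$$\text{axis }1:\ U_2,\ \text{core},\ U_0,\ \text{core},\ U_1;\qquad\text{axis }j\ge2:\ U_{2j-1},\ \text{core},\ U_{2j}.$$

Every slot has between one and nine labels. Replace it by nine consecutive rails carrying exactly these labels, with repetitions, and give the boundary rails the label $e_0$. Rails in consecutive slots are then at most 17 chambers apart, and $n=O(NRq)$.

**Theorem 5.** *A tight tree exists if and only if Problem 2 has a solution. In that case, there is one of depth at most $p\lceil\log n\rceil+CR$, where the integer $C$ depends only on $p$.*

The sides of the root have label $e_0$, but a core can only be split at $e_1$ or $e_2$. The sides must therefore travel together along leg 0, which performs test 0. Near the hub, the region splits inside a block of $U_0$, and its two parts perform tests 1 and 2. The main step of the proof shows that no side can change its candidate on the way.

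**Padding and stumps.** For objective DL, let $\alpha=\lceil\log n\rceil+CR+p$. Extend the grid to $(n_1+2^\alpha)\times2^\alpha\times\dots\times2^\alpha$ cells, and color the added cells as a checkerboard in two new classes. This raises the minimum depth enough to accommodate a tight tree.

**Theorem 6.** *For constant $R$, the pattern, with or without padding, has the same homogeneous regions as an ensemble of $O(Nq^2)$ equally weighted stumps. The number of classes depends only on $p$, and the ensemble can be built in time near-linear in this size bound.*

Optimal sizes depend only on which regions are homogeneous. Theorem 1 then follows by encoding satisfiability and clique detection in Problem 2.

## 4. Faster Algorithms

**Depth.** Write a region as $[l,r]\times Y$, where $[l,r]$ is its interval on axis $j$. Let $\rho_d(j,Y,l)$ be the largest $r$ for which this region has a faithful tree of depth at most $d$, or $l$ if there is no such $r$. Optimal depth is monotone under inclusion (Vidal et al., 2020, Theorem 3). Consequently, a region has a faithful tree of depth at most $d+1$ if and only if, for some axis $j$,
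$$\rho_d\big(j,Y,\rho_d(j,Y,l)\big)\ge r.\tag{1}$$
Taking the farthest feasible threshold also appears in Kobourov et al. (2022). Here it lets us store $\rho_d$, which has only $2p-1$ coordinates, in place of a value for each region.

**Leaves.** The minimum number of leaves $\Lambda$ equals 1 on homogeneous regions, and otherwise satisfies
$$\Lambda(B)=\min_j\ \min_{l<c<r}\big\{\Lambda([l,c]\times Y)+\Lambda([c,r]\times Y)\big\},\tag{2}$$
where $B=[l,r]\times Y$ along axis $j$. For fixed $j$ and $Y$, this is a min-plus product. The proof of Theorem 2 schedules such products so that their operands are already known.

## 5. Conclusions

Under SETH, the difference that Vidal et al. observed between their objectives is inherent in the worst case. For fixed $p\ge2$, depth can be optimized with an exponent below that of the number of regions, and leaves cannot. Under the clique hypothesis, no combinatorial analogue of their binary search reduces the work per region to $O(s^{1-\varepsilon})$ for L or DL.

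Several questions remain open. For unrestricted algorithms, we only locate the exponent of L between $2p$ (under SETH) and $2p+\mu-2$. We prove no lower bound for D or for approximate solutions. Finally, our stump ensembles use a large constant number of classes, and we do not know whether two classes suffice for stumps.

## Supplementary Material – Proofs

We prove Theorems 3 to 6 first, and then Theorems 1 and 2.

**Proof of Theorem 3.** Let $E$ be a homogeneous region with at least two cells. Each adjacent pair in $E$ contains exactly one flipped cell, and therefore lies in a hull. As the hulls are disjoint, $E$ lies in a single hull.

The flipped cells of a lock form one box, and those of a switch form two. The region $E$ meets each such box in at most one cell, since it would otherwise contain two adjacent flipped cells. Two cases remain.

- If $E$ has one flipped cell, every adjacent pair contains that cell. So $E$ is a pair of cells or a bar.
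- If $E$ has two, they belong to a switch and agree on the remaining axes, so $E$ contains the $2\times2$ square that they span. A further layer would contain two adjacent unflipped cells. Hence $|E|=4$.

Including single cells, every homogeneous region thus satisfies $|E|-1\le2|E\cap Z|$. Equality holds exactly for bars and single unflipped cells. Summing over the leaves proves the claim. ∎

**Proof of Theorem 4.** (a) The root is legal, and ancestors of thick nodes are thick. By induction, it suffices to consider a legal thick node $B$. It is too large to be a leaf.

A flipped cell has a flipped neighbor along every axis on which its gadget uses residues 3 and 4. Its bar must therefore follow the direction of its lock, or one of the two rail axes of its switch.

Suppose that $B$ is split at $x_j=8a_j+r$ with $1\le r\le7$, and put $c=\min(r,6)$. On every other axis, $B$ contains all chamber residues modulo $Q$. Each window contains all residues modulo $p$, and $p$ divides $Q$. So $B$ contains a lock of type $(j,c)$ in a chamber with $j$-th index $a_j$. The split passes through its bars, a contradiction.

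The split is therefore a rail $x_j=Y$. Suppose that it is incompatible with a side $x_i=X$ of $B$, where $i\ne j$. Then $B$ contains a flipped cell of a corresponding switch: at $(X,Y)$ if the side is a lower side, and at $(X-1,Y-1)$ otherwise. This cell touches both hyperplanes, so neither of its two possible bars is a leaf. This contradiction shows that both children are legal.

(b) Let $B$ be legal and, without loss of generality, thin on axis 1. In this part, "hull" means the intersection with $B$ of the hull of a present gadget.

Give each flipped cell of a lock its bar. For a switch meeting $B$, the two rails are not both sides of $B$, so one of them crosses the interior of $B$. Give its flipped cells in $B$ the bars perpendicular to that rail. Every bar now lies in its hull, and the bars of one gadget lie on distinct parallel lines. We isolate them in four steps.

*Step 1.* At most one window meets 17 consecutive chamber indices. Thus all locks in $B$ with direction other than 1 have the same type. Split along all seams of axes $2,\dots,p$ that cross no hull. On each of these axes, this includes all seams of residue 2 or all seams of residue 6.

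Each resulting *column* therefore has $O(1)$ cells and meets at most one inner band on each of these axes. A lock hull meets the inner bands of its chamber on all axes. Hence a column contains at most one lock for each value of $a_1$.

*Step 2.* Split each column along all seams of axis 1 that cross none of its hulls. If a lock in the column has direction other than 1, it is the only lock with its value of $a_1$. Both axis-1 seams of its chamber are then used, and it becomes the only lock in its part. So the locks within any part have a common direction $j$. If there are none, choose any $j$.

*Step 3.* Split the part along all remaining seams of axes other than $j$. These cross no hull. Each resulting region lies in one band on every axis other than $j$. If all these bands are inner, it contains no switch, and otherwise it contains no lock. In both cases its hulls have disjoint projections on axis $j$, and we separate them by splits.

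*Step 4.* Each region now contains at most one hull. Split it into lines parallel to its bars, and split each line into single cells and at most one bar.

The resulting tree is tight. With balanced splits, Step 1 takes depth at most $(p-1)\lceil\log n\rceil$. The other steps act on $O(1)$ cells. ∎

**Proof of Theorem 5.**

*From a solution to a tree.* Call a region *plain* if its sides are rails with one common label $\lambda$ and, on some axis, every slot between its two sides contains $\lambda$. Balanced splits at one $\lambda$-rail per intermediate slot divide it into thin legal regions within depth $\lceil\log n\rceil$. By Theorem 4(b), it suffices to divide the grid into plain regions and thin legal regions with $O(R)$ splits.

Fix a common symbol $\sigma_t$ for each round of test $i$. Select one label from each slot of $W_i$ as follows. In round $t$, select height $3t-1$ before the two slots of $\sigma_t$, the labels with symbol $\sigma_t$ in those slots, and height $3t+2$ afterwards. The other slots leave no choice. Finish with $e_i$ in the adjoining gap slot.

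This *route* is available in the words of all chosen candidates involved in test $i$. Its consecutive labels are compatible, and it consists of $M+1$ runs of equal labels.

To *move* a side inward, we split off a slab. All $2p$ sides can follow a route, forward or backward, with $O(R)$ moves:

- Along a run, move each side directly to the far end of the run. The slabs are plain.
- Between runs, move each side by one slot. The slabs are thin. They are legal because only two compatible labels occur.

Starting at the root, move each side to an $e_0$-rail in the gap slot adjoining the leg-0 word of its chosen candidate. These slabs are plain. Follow the route of test 0 backward to the hub, and move each side into the adjacent hub slot of its block.

Now split axis 1 at hub rails in the two central slots of the chosen block of $U_0$. The middle part is thin and legal. By Table 2, the lower part can follow the route of test 1 inward, and the upper part that of test 2. They end with all sides labeled $e_1$ and $e_2$, respectively. Both are then plain, since every slot of axis 2 contains these tips.

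*From a tree to a solution.* Fix a tight tree. By Theorem 4(a), a thick node and its children are legal. Since $p\ge2$, two parallel hyperplanes among their sides are compatible with a common perpendicular side. Measuring distances in the label graph, we obtain:

> (∗) The labels of the sides and the split of a thick node are pairwise within distance 2. In particular, if one has height at least 3, all lie on the same leg and none is the hub.

A node *spans* a core if all rails of the core cross its interior. The *head* and *tail* of a block are its first two and last two slots. A non-tip label in a block lies in the head or tail exactly when its height is at least $M-2$. Within a zone, the non-tip labels of heads and those of tails lie on different legs.

**Claim.** *No node has both of the following properties for an axis $j$.*

1. *It spans a core on every other axis.*
2. *Its sides on axis $j$ are non-tip rails in different blocks of one zone, the lower side is not in a head, and the upper side is not in a tail.*

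Suppose otherwise, and take a deepest such node. It contains a gap on axis $j$, so it is thick. If its split had label $e_i$, then by (∗) both sides on axis $j$ would lie on leg $i$ at height at least $M-2$. The lower side would be in a tail and the upper side in a head, which is impossible. So the split is not a tip, and it lies in a block.

If the split is on another axis, one child still spans a core there and has both properties. If it is on axis $j$, there are three cases.

- It lies in the block of the lower side. Then it is not in the head, and the upper child has both properties.
- It lies in the block of the upper side. Symmetrically, the lower child has both properties.
- It lies in a third block. It is outside the head or outside the tail, and the upper or lower child, respectively, has both properties.

Each case contradicts the choice of the node. This proves the claim.

*The candidates.* Let $B^*$ be the deepest node that spans all cores. It is thick, and its split lies in a core or in the zone of $U_0$. The label of this split is thus on leg 1 or 2. On axis 1, the lower side of $B^*$ is on leg 0 or 1, and the upper side is on leg 0 or 2.

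No leg is common to these three pairs, so by (∗) all three labels have height at most 2. All sides of $B^*$ then have height at most 4. Hence the split lies in a block of $U_0$, and the sides lie in blocks of the other $2p$ families. We choose the candidates of these blocks.

*The tests.* Consider three walks in the tree. Walk 0 ascends from $B^*$ to the root. Walk 1 descends from the lower child of $B^*$ through all nodes that span the first core of axis 1 and the cores of the other axes. Walk 2 does the same from the upper child, with the second core.

All nodes of walk $i$ are thick, and they have one side in the zone of each family involved in test $i$. The first node has its sides in the chosen blocks, and one of them has height at most 2. The last node is the root or is split in a core, so all its sides have height at least $M-2$.

For $1\le t\le R$, let $B_t$ be the first node of the walk whose sides all have height at least $3t$. Its predecessor has a side of height at most $3t-1$. Applying (∗) to whichever of these two nodes is the parent shows that all sides of $B_t$ have height $3t$ or $3t+1$. Likewise, up to and including $B_R$, all heights are at most $3R+1<M-2$. These sides are therefore non-tip rails outside heads and tails.

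Two consecutive nodes of the walk differ in one side. The two positions of this side lie in the same zone and bound the other child of the parent. That child spans a core on every other axis. Up to $B_R$, the claim thus forces both positions into the same block. So the sides of every $B_t$ lie in the chosen blocks.

By (∗), the sides of $B_t$ lie on one leg. This is leg $i$, the only leg shared by the zones of its two sides on axis 1. Every side carries a symbol, and perpendicular sides carry the same symbol. As $p\ge2$, all $2p$ symbols coincide. By the definition of $W_i$, every chosen candidate involved in test $i$ permits this symbol in round $t$. ∎

**Proof of Theorem 6.** We define additive class scores and then turn them into votes.

*Sites.* Take the hulls of all locks and all switches, present or absent. Halve each hull between residues 3 and 4 on every axis other than the direction of the lock or the two rail axes of the switch. Call the resulting boxes *sites*. They are disjoint and repeat with period $P=8Q$ on every axis.

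The *piece* of a site consists of the cells that its gadget would flip there, together with their neighbors in the site. When the gadget is present, the piece has a single class. Hence two adjacent cells share a class exactly when both lie in the unpadded grid and in one piece of a present gadget.

*Compatibility.* Represent a label of height $h$ by a product of three intervals:

- the interval $[h,h+1]$;
- its leg, or $[0,2]$ for the hub;
- its symbol, or $[1,q]$ if it has none.

Two labels are incompatible exactly when their boxes are disjoint. This holds exactly when one of six integers is positive, each being a lower endpoint of one box minus the corresponding upper endpoint of the other.

For a switch site $\pi$ with rail axes $i,j$, let $g_{\pi,1}(z),\dots,g_{\pi,6}(z)$ be these integers for the rails nearest to cell $z$ on these two axes. Each is a function of $z_i$ plus a function of $z_j$, and is constant on each copy of the site. For lock sites, put $g_{\pi,\gamma}=1$. All values are at most $G=M+q$ in absolute value.

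*Scores.* Introduce a class for each residue vector $y\in(\mathbb Z/P)^p$, and a class $(\pi,\gamma)$ for each site $\pi$ modulo $P$ and each $\gamma\le6$. Let $b_y=1$ if $y$ belongs to a piece, and $b_y=2G+1$ otherwise. With $\pi_j$ denoting the residues of $\pi$ on axis $j$, set
$$S_y(z)=b_y-(2G+1)\,\big|\{j:z_j\not\equiv y_j\pmod P\}\big|,$$
$$S_{\pi,\gamma}(z)=2g_{\pi,\gamma}(z)-(2G+1)\,\big|\{j:z_j\bmod P\notin\pi_j\ \text{ or }\ z_j\ge n_j\}\big|.$$

A penalized score is at most 0, while the residue class of $z$ scores at least 1. So a site class wins exactly when $z$ lies in the unpadded grid and in a piece of a present gadget. With ties broken by class index, the winner is the same throughout that piece. Every other cell receives its residue class.

Adjacent cells have different residues, and different copies of a site are not adjacent. Adjacent cells therefore share a class exactly when they did in the pattern, which preserves the homogeneous regions.

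*Votes.* Let $K$ be the number of classes. Replace each score $S_c$ by $KS_c-\sum_{c'}S_{c'}$, which preserves the winners. Across any grid hyperplane, the scores now change by integers of size $O(G)$ that sum to zero and do not depend on the other coordinates.

Decompose this change into $O(G)$ transfers of one vote from one class to another. Each transfer is a stump. For constant $R$, the padded grid also has $O(n)$ hyperplanes, so we use $O(nG)$ stumps. Their votes equal the scores up to a constant of size $O(nG)$ for each class. We equalize these constants with $O(nG)$ stumps whose two leaves have the same class. The total is $O(nG)=O(Nq^2)$, and all stumps are listed explicitly. ∎

**Proof of Theorem 1.** By Theorems 3 and 5, the optimum for L equals $\Lambda^*$ exactly when Problem 2 has a solution. The value $\Lambda^*$ can be computed in $O(n^p)$ time.

*Objective DL.* Let $J$ be the number of padding cells. Each is a leaf of every faithful tree, and the remaining leaves induce a faithful tree on the original grid. So there are at least $\Lambda^*+J$ leaves, and equality implies a solution of Problem 2. As $J\ge2^{p\alpha}$, every faithful tree has depth at least $p\alpha+1$.

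Conversely, suppose that a solution exists. Split at $x_1=n_1$. The upper child has a tree of depth $p\alpha$. In the lower child, $p-1$ further splits isolate the original grid, where we use the tree of Theorem 5. Each other part has a tree of depth at most $\lceil\log n\rceil+(p-1)\alpha$. By the choice of $\alpha$, the total depth is $p\alpha+1$. Hence the DL optimum has $\Lambda^*+J$ leaves exactly when a solution exists.

Now take an algorithm with exponent $\beta\ge p$ for either objective and either input format. By Theorem 6 and $n=O(NRq)$, it solves Problem 2 with constant $R$ in $O((Nq^2)^\beta)$ time. We may assume $\varepsilon<1$.

(a) Let $\beta=2p-\varepsilon$ and $\eta=\varepsilon/(4p(4p+1))$. The sparsification lemma (Impagliazzo et al., 2001) writes a $k$-CNF on $V$ variables, in $2^{\eta V}\mathrm{poly}(V)$ time, as a disjunction of at most $2^{\eta V}$ $k$-CNFs with at most $cV$ clauses each, where $c=c(k,\eta)$.

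For each of these formulas, divide the variables evenly into $2p$ groups, and let $U_1,\dots,U_{2p}$ list their assignments. Let $U_0$ contain one dummy candidate, and permit every symbol in tests 1 and 2.

Divide the clauses into $R=\lceil c\log(2p)/\eta\rceil$ batches of at most $\lceil cV/R\rceil$ clauses. In round $t$ of test 0, a symbol assigns each clause of batch $t$ to one of the $2p$ families. A candidate permits the symbol if it satisfies all clauses assigned to its family. Solutions of Problem 2 are then exactly the satisfying assignments.

We have $N=O(2^{V/(2p)})$ and $q=O(2^{\eta V})$. Up to polynomial factors, the total time is at most
$$2^{(1-\varepsilon/(2p)+(4p+1)\eta)V}=2^{(1-\varepsilon/(4p))V}.$$
This holds for every $k$ and contradicts SETH.

(b) Let $\beta=2p+1-\varepsilon$, $k=\lceil(8p+5)/\varepsilon\rceil$ and $h=(2p+1)k$. Given a simple graph on $v$ vertices, let each family list all $k$-tuples of vertices. The symbols are the ordered pairs of adjacent vertices.

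Each test has one round for every pair of its $2pk$ tuple positions. In that round, a symbol proposes vertices for these two positions. A candidate permits it if it agrees with the proposal on those of the two positions that belong to its family.

Any two families occur together in some test. So a solution exists exactly when the graph has an $h$-clique. Since $N=v^k$ and $q\le v^2$, the running time is $O(v^{(k+4)\beta})=O(v^{h-1})$, contradicting the clique hypothesis. ∎

**Proof of Theorem 2.** We have $n\le s+1$, and classifying all cells takes $O(n^ps)=O(s^{2p-1})$ time. Prefix sums that count adjacent pairs of different classes then test homogeneity in constant time. Balanced splitting into cells shows that the optimal depth is at most $p\lceil\log n\rceil$.

*Objective D.* Put $c=\rho_d(j,Y,l)$. If (1) holds, then either $c\ge r$, or splitting at $c$ leaves two regions of optimal depth at most $d$. In both cases, depth $d+1$ suffices.

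Conversely, a homogeneous region satisfies (1). Otherwise, take a tree of depth at most $d+1$ whose root splits axis $j$ at $c'$. Then $c\ge c'$. Either $c\ge r$, or $[c,r]\times Y$ is contained in the upper child and has optimal depth at most $d$. Both cases give (1).

Each entry of $\rho_0$ is found by binary search on homogeneity, and each entry of $\rho_{d+1}$ by binary search on (1). There are $O(\log n)$ tables with $O(n^{2p-1})$ entries each. Condition (1) also supplies the splits.

*Objective L.* Add redundant hyperplanes until every axis has $m=O(n)$ boundary positions, with $m$ a power of two. At scale $b\in\{1,2,4,\dots,m\}$, partition the positions into consecutive intervals of length $b$.

A *tile* is a tuple of such intervals $(I_j,J_j)_{j\le p}$ with $I_j\le J_j$. It represents the regions with $l_j\in I_j$ and $r_j\in J_j$. Its *span* is the sum over $j$ of the differences between the indices of $J_j$ and $I_j$.

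Initialize $\Lambda$ to 1 on homogeneous regions and to the number of cells elsewhere. Then process the unique tile of scale $m$. To process a tile $(I_j,J_j)_j$ of scale $2b$, visit its subtiles $(I'_j,J'_j)_j$ of scale $b$ by increasing span, and do the following for each.

1. For every axis $j$ and every scale-$b$ interval $F\subseteq I_j\cup J_j$ strictly between $I'_j$ and $J'_j$, update all regions of the subtile with the terms of (2) for $c\in F$.
2. If $b>1$, process the subtile.

Every term of (2) is used, namely at the largest scale at which $c$ shares an interval with neither $l$ nor $r$. Its operands belong to tiles obtained from the current subtile by moving one interval inward to $F$. At the largest scale at which the ancestors of such a tile and of the current subtile differ, the former has smaller span. It has therefore been processed completely, and the operands are final.

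At scale $b$, there are $O((m/b)^{2p})$ tiles, and each needs $O(b^{2p-2})$ min-plus products of order $b$. For $b<m^{\mu-2}$, use the cubic product, at cost $O(m^{2p}b)$. For larger $b$, the entries are polynomial in $b$, and the fast product gives cost $O(m^{2p}b^{\mu-2})$. The sum over all scales is $O(m^{2p+\mu-2})$.

*Objective DL.* Let $\Lambda_d(B)$ be the minimum number of leaves at depth at most $d$, with $n^p+1$ standing for infeasibility. It satisfies (2) with $\Lambda_{d-1}$ on the right, capped at $n^p+1$. Each of the $O(\log n)$ tables takes $O(n^{2p-2})$ min-plus products of order $O(n)$. We return the value for the first $d$ at which the whole grid is feasible.

For L and DL, a tree is recovered in $O(n^{p+1})$ time by trying all splits at each of its nodes. ∎
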